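# Approximating nonlinear packing programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study packing programs whose constraints are convex, positively homogeneous and monotone, but need not be linear. We show that such a program in $n$ variables can be solved to relative error $\epsilon$ with $O(\epsilon^{-2}\log\sigma\log(n\sigma))$ passes through a smoothed copy of any circuit of monotone norms that evaluates its constraints. The parameter $\sigma$ depends only on the shape of the circuit, and not on the numbers in it. This gives width-independent algorithms for all symmetric and unitarily invariant norms, for nested norms, for packing linear programs whose exponentially many constraints are separated by a dynamic program, and for semidefinite packing programs with commuting constraint matrices. We also prove that the iteration count is optimal, up to logarithmic factors, among methods that query only the smoothed constraint.

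## 1 Introduction

The subject of this paper is the packing program

$$\max\ \langle c,x\rangle\quad\text{s.t.}\quad g(x)\le 1,\quad x\ge 0, \tag{1}$$

together with its semidefinite counterpart

$$\max\ \langle C,X\rangle\quad\text{s.t.}\quad g(\operatorname{diag}X)\le 1,\quad X\succeq 0. \tag{2}$$

Here $c\in\mathbb R^n$ is positive, $C\succeq0$ has a positive diagonal, and $g$ is a *monotone packing function* (Definition 1). Several constraints are merged into one by taking their maximum. Examples of $g$ include $\|Ax\|$ for a nonnegative matrix $A$ and any monotone norm, $\|\sum_i x_iA_i\|$ for $A_i\succeq 0$ and any unitarily invariant norm, and all compositions of such functions.

Packing functions were introduced by Iyengar, Phillips and Stein [14], who smooth them by the technique of Nesterov [26]. Their iteration count is linear in $1/\epsilon$. It also grows polynomially with the norm of the constraint data (the *width*) and with the diameters of the primal and dual sets. They observe that the constants deteriorate when the prox-functions of several packing functions are combined.

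For linear packing programs, Luby and Nisan [21] showed that $\operatorname{poly}(\log(\text{size})/\epsilon)$ iterations suffice, whatever the data. Such *width-independent* bounds have since been proved for a short list of other functions $g$, each by a separate analysis. We show that they are a general property of monotone packing functions. The results are the following.

(a) In Section 3 we introduce *power smoothing*. A function $\max_{Y\in Q}\langle X,Y\rangle$ is replaced by $\max_{Y\in Q}\langle X,Y^{1-1/q}\rangle$. The error is multiplicative and involves no diameter. The result is $q$-concave (Definition 3), and $q$ does not grow under composition. For vectors, this operation is a Calderón product [4], and $q$-concavity is a standard property of Banach lattices [20]. For the largest eigenvalue, the concavity is a case of Epstein's theorem [12]. Kesselheim, Molinaro and Singla [19] approximate norms by supermodular ones for a related purpose in online optimization.

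(b) In Section 4 we show that a multiplicative update solves (1) for any $q$-concave $g$ in $\lceil q\ln n/\epsilon\rceil$ iterations. Jambulapati, Li and Tian [17] proved a bound of this form for $\ell_p$ norms and for Schatten norms of odd order. The update belongs to the family of [28, 8]. The use of geometric averages in its analysis follows [7, 32], where the feasible set is a simplex or its matrix analogue.

(c) In Section 5 we combine (a) and (b). Formulas of any depth built from sums, maxima, $\ell_p$ norms and top-$\ell$ norms are solved in nearly linear time. Every symmetric or unitarily invariant norm needs only polylogarithmically many iterations. Packing linear programs separated by a dynamic program of polynomial degree are solved in polylogarithmic parallel time. The same iteration bound holds for (2), for proportional fairness and for $D$-optimal design. Linear covering constraints cost one more factor of $\epsilon^{-1}$ times a logarithm.

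To our knowledge, width-independent bounds of this kind were previously available for linear constraints [21, 31, 22, 9, 11], the largest eigenvalue [15, 27, 1], the norms in [17], and Ky Fan norms [6]. A bound covering (2) with linear constraints was announced in [16], whose authors have since reported an error in the iteration count.

(d) In Section 6 we prove that $\Omega(q/(\epsilon\log n))$ rounds of queries are necessary for $q$-concave functions when $\epsilon^{-1}\ln n\le q\le n^{1/20}$. This holds for randomized methods that receive all derivatives at $\exp(n^{1/5})$ points per round. Thus the procedure in (b) cannot be accelerated as a black box, and some access to the structure of $g$ is necessary for the results in (c).

These results have two limitations. They do not cover non-monotone packing functions, or noncommuting constraints on a matrix variable, both of which are allowed in [14]. Also, for explicit linear programs the $\tilde O(1/\epsilon)$ bound of Diakonikolas and Kornowski [11], which uses the constraint matrix directly, has a better dependence on $\epsilon$ than ours.

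### 1.1 Notation and preliminaries

Inequalities, powers and products ($\circ$) of vectors are taken coordinatewise. We write $e_i$ for the unit vectors, $|x|=\sum_i x_i$ and $x(L)=\sum_{i\in L}x_i$. The diagonal of $X$ is $\operatorname{diag}X$, and $\operatorname{Diag}(x)$ is the diagonal matrix with diagonal $x$. Throughout, $q\ge2$ and $\theta=1/q$.

The optimal value of a problem is $\rho^*$. A feasible point is *$\epsilon$-optimal* if its value is at least $(1-\epsilon)\rho^*$, where $0<\epsilon\le1$. We count real arithmetic operations, including real powers, and list eigendecompositions separately.

We use two facts from [3]. The map $Y\mapsto Y^{1-\theta}$ is operator concave on positive semidefinite matrices. The Golden–Thompson inequality states that $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ for symmetric $A$ and $B$.

## 2 The packing program

**Definition 1.** A function $g:\mathbb R^n_+\to\mathbb R_+$ is a **monotone packing function** if it is convex, positively homogeneous, and nondecreasing in each coordinate.

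**Definition 2.** A **packing circuit** is a directed acyclic graph with a single sink, called the output. Its sources are the variables $x_1,\dots,x_n$. Every other node is a gate of one of two kinds, with inputs $v_a$.

1. A *vector gate* of order $k$ has $k$ inputs and a compact convex set $Q\subseteq[0,1]^k$ containing $e_1,\dots,e_k$. It returns $N(v)=\max_{y\in Q}\langle v,y\rangle$.
2. A *matrix gate* of order $k$ has a nonzero $k\times k$ matrix $A_a\succeq0$ for each input, with $\sum_aA_a\succ0$. It also has a compact convex set $Q\subseteq\{Y:0\preceq Y\preceq I\}$ containing $I/k$. It returns $N(\sum_av_aA_a)$, where $N(X)=\max_{Y\in Q}\langle X,Y\rangle$.

The **branching number** of a node is $1$ at a source, $\sum_a\sigma_a$ at a vector gate, and $k\max_a\sigma_a$ at a matrix gate, where the $\sigma_a$ are the branching numbers of the inputs. We write $\sigma$ for the branching number of the output, $D$ for the depth of the circuit, and $S$ for the size of its description.

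Each node computes a monotone packing function that is positive at every $x>0$. The output $g$ satisfies $g(e_i)>0$ for all $i$.

The conditions on $Q$ are only normalizations.

- Every monotone norm becomes a vector gate once its inputs are scaled so that $N(e_a)=1$. Take $Q=\{y\ge0:\langle v,y\rangle\le N(v)\text{ for all }v\ge0\}$.
- A unitarily invariant norm with $N(e_1e_1^\top)=1$ is a matrix gate. Its set consists of the matrices whose eigenvalue vector lies in the set $Q$ of the underlying symmetric norm.
- Every compact convex set of positive semidefinite matrices that contains a definite one can be normalized by a congruence. Indeed, its element $Y_0$ of largest determinant satisfies $\operatorname{Tr}(Y_0^{-1}Y)\le k$, and hence $Y\preceq kY_0$, for every $Y$ in the set.

A matrix gate of order one is a positive linear combination, which we call a *sum gate*. If all gates have order at most $k$, then $\sigma\le k^D$. A *formula* is a circuit in which each gate feeds at most one input. A formula of sum gates and vector gates has $\sigma\le S$, whatever its depth.

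### 2.1 Instances of packing programs

#### 2.1.1 Robust and risk-averse packing

A *budget gate* is a vector gate with $Q=\{y\in[0,1]^k:\sum_as_ay_a\le1\}$, where $0<s_a\le1$. It expresses the sum of the $\ell$ largest inputs and, after scaling the inputs, the conditional value at risk.

The robust counterpart of a linear packing constraint under budgeted uncertainty [2] is a linear form plus a budget gate. Under axis-parallel ellipsoidal uncertainty it is a linear form plus an $\ell_2$ norm. A multistage risk constraint nests budget gates along a scenario tree. All of these are formulas.

#### 2.1.2 Matrix norms

The constraint $\|\sum_ix_iA_i\|\le1$, for a unitarily invariant norm on $k\times k$ matrices, is a single matrix gate with $\sigma=k$. The spectral norm gives the positive semidefinite programs of [15].

#### 2.1.3 Constraints separated by a dynamic program

A circuit of maxima and additions computes the largest of a possibly exponential family of linear forms. Problem (1) is then a linear program with that family as its constraints. For example, one may require every path in an acyclic graph, with edge lengths $Ax$, to have length at most one. Constraints indexed by the parse trees of a string, or by the alignments of two strings, arise in the same way.

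#### 2.1.4 Semidefinite relaxations

With $g=\|\cdot\|_\infty$, problem (2) contains the MAXCUT relaxation. For general $g$, it is Nesterov's relaxation [25] of maximizing $u^\top Cu$ subject to $g(u\circ u)\le1$. It also contains every semidefinite packing program whose constraint is a packing circuit in the quantities $\langle A_j,X\rangle$, where the $A_j\succeq0$ commute. In a common eigenbasis, each such quantity is a sum gate in $\operatorname{diag}X$.

## 3 Power smoothing

For $\gamma\ge0$, $x>0$ and $z\ge0$, put

$$\Phi(\gamma,x;z)=\langle\gamma,x\rangle^{1-\theta}\Big(\sum_i\gamma_ix_i(z_i/x_i)^q\Big)^{\theta}.$$

**Definition 3.** Let $f$ be a monotone packing function and $\delta\ge0$. A vector $\gamma\ge0$ is a **$(q,\delta)$-gradient** of $f$ at $x>0$ if

$$\langle\gamma,z\rangle\le f(z)\le e^\delta\,\Phi(\gamma,x;z)\qquad\text{for all }z\ge0. \tag{3}$$

The function $f$ is **$q$-concave** if it has a $(q,0)$-gradient at every $x>0$.

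For $\delta=0$, the two bounds in (3) touch at $z=x$, so $\gamma=\nabla f(x)$. The upper bound then says that $f^q$ is a concave function of $(z_1^q,\dots,z_n^q)$.

We identify a vector gate with the matrix gate that has $A_a=e_ae_a^\top$ and a set $Q$ of diagonal matrices. The *power smoothing* of a gate is

$$N_\theta(X)=\max_{Y\in Q}\ \langle X,Y^{1-\theta}\rangle. \tag{4}$$

Let $g_\theta$ be the function computed by the circuit when every gate is smoothed. It is a monotone packing function. Let $g_1$ be the linear function obtained by replacing every $N(X)$ with $\operatorname{Tr}X$. This is (4) with $\theta=1$ and $Y^0=I$.

### 3.1 The approximation error

**Lemma 1.** *We have $g\le g_\theta\le\sigma^\theta g$ and $g_\theta\le g_1\le\sigma g$.*

*Proof.* Every $Y\in Q$ satisfies $Y\preceq Y^{1-\theta}\preceq I$. Since the gates are monotone, $g\le g_\theta\le g_1$.

We prove $g_\theta\le\sigma^\theta g$ by induction over the circuit, allowing $\theta=1$. Let $v_a$ be the unsmoothed inputs of a gate, so that the smoothed inputs are at most $\sigma_a^\theta v_a$.

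At a matrix gate, the arithmetic–geometric mean inequality applied to the eigenvalues gives

$$Y^{1-\theta}\preceq k^\theta\big((1-\theta)Y+\theta I/k\big).$$

The matrix in parentheses lies in $Q$, so $N_\theta\le k^\theta N$. Hence the smoothed output is at most $(k\max_a\sigma_a)^\theta$ times the unsmoothed one.

At a vector gate, let $\sigma'=\sum_a\sigma_a$ and $\pi_a=\sigma_a/\sigma'$. The vector $\pi$ lies in $Q$, being a convex combination of the $e_a$. For $y\in Q$,

$$\sum_a\sigma_a^\theta v_ay_a^{1-\theta}=\sigma'^{\,\theta}\sum_av_ay_a^{1-\theta}\pi_a^\theta\le\sigma'^{\,\theta}\big\langle v,(1-\theta)y+\theta\pi\big\rangle\le\sigma'^{\,\theta}N(v).\qquad\square$$

### 3.2 Concavity of the smoothed circuit

For $Y\succ0$, let $\mathcal D_Y$ be the derivative of the map $Y\mapsto Y^{1-\theta}$. By homogeneity, $\mathcal D_Y[Y]=(1-\theta)Y^{1-\theta}$. We call $Y\in Q$ *$\delta$-stationary* for $X\succ0$ if $Y\succ0$ and

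$$\langle X,\mathcal D_Y[Y']\rangle\le e^\delta(1-\theta)\langle X,Y^{1-\theta}\rangle\qquad\text{for all }Y'\in Q. \tag{5}$$

Every maximizer $Y$ in (4) is $0$-stationary. It is nonsingular, since otherwise mixing it with $I/k$ at weight $\eta$ would gain $\Omega(\eta^{1-\theta})$ on its kernel and lose only $O(\eta)$ elsewhere. Condition (5) is then the first-order optimality condition.

If $X$ and $Y$ commute, then $\langle X,\mathcal D_Y[Y']\rangle=(1-\theta)\langle XY^{-\theta},Y'\rangle$. In that case (5) reads

$$N(XY^{-\theta})\le e^\delta\langle X,Y^{1-\theta}\rangle. \tag{6}$$

**Lemma 2.** *Let $v>0$, and let $Y$ be $\delta$-stationary for $X=\sum_av_aA_a$. Then the weights $w_a=\langle A_a,Y^{1-\theta}\rangle$ form a $(q,\delta)$-gradient of the function $u\mapsto N_\theta(\sum_au_aA_a)$ at $v$.*

*Proof.* The lower bound in (3) follows by using $Y$ in (4).

For the upper bound, fix $Y'\in Q$ and $s>0$. An operator concave map lies below its tangent, so

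$$(sY')^{1-\theta}\preceq Y^{1-\theta}+\mathcal D_Y[sY'-Y]=\theta Y^{1-\theta}+s\,\mathcal D_Y[Y'].$$

Divide by $s$ and put $\tau=s^{-\theta}$. This gives

$$\tau\,Y'^{\,1-\theta}\preceq\theta\tau^qY^{1-\theta}+\mathcal D_Y[Y'] \tag{7}$$

for all $\tau>0$, and by continuity for $\tau=0$.

Let $u\ge0$ be nonzero. Put $V=\langle w,v\rangle=\langle X,Y^{1-\theta}\rangle$ and $R=\Phi(w,v;u)/V$, so that $\sum_aw_av_a(u_a/v_a)^q=VR^q$. Apply (7) with $\tau=u_a/(Rv_a)$, take the inner product with $v_aA_a$, and sum over $a$. By (5),

$$\frac1R\Big\langle\sum_au_aA_a,\;Y'^{\,1-\theta}\Big\rangle\le\theta V+\langle X,\mathcal D_Y[Y']\rangle\le e^\delta V.$$

Maximizing over $Y'\in Q$ completes the proof. $\square$

This proof does not use the normalization of $Q$.

A *pass* through the circuit at $x>0$ has two sweeps. In the forward sweep, each gate receives inputs $v$, finds a $(\delta/D)$-stationary $Y$, computes its weights $w$, and sends on the value $\langle w,v\rangle$. These weights define a linear circuit. The backward sweep computes the coefficient vector $\gamma$ of that linear circuit by the chain rule, with one multiplication per wire.

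**Theorem 1.** *A pass at $x$ returns a $(q,\delta)$-gradient of $g_\theta$ at $x$. In particular, $g_\theta$ is $q$-concave.*

*Proof.* We show by induction that the coefficient vector of a node at height $h$ is a $(q,h\delta/D)$-gradient of the smoothed function of that node. At the source $x_i$, the vector $e_i$ satisfies (3) with equality.

Consider a gate whose inputs have smoothed functions $f_a$ and $(q,\delta')$-gradients $\gamma^a$. The forward sweep uses $v_a=\langle\gamma^a,x\rangle$, which is positive by (3). The coefficient vector of the gate is $\gamma=\sum_aw_a\gamma^a$. Let $f$ be its smoothed function. By Lemma 2,

$$\langle\gamma,z\rangle\le\sum_aw_af_a(z)\le f(z).$$

Next put $u_a=\Phi(\gamma^a,x;z)$, so that $f_a(z)\le e^{\delta'}u_a$. By the definition of $\Phi$,

$$v_a(u_a/v_a)^q=\sum_i\gamma^a_ix_i(z_i/x_i)^q.$$

Since also $\langle w,v\rangle=\langle\gamma,x\rangle$, we get $\Phi(w,v;u)=\Phi(\gamma,x;z)$. Monotonicity, homogeneity and Lemma 2 now give $f(z)\le e^{\delta'+\delta/D}\Phi(\gamma,x;z)$. $\square$

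### 3.3 Smoothing specific gates

1. *Sum gates* are unchanged.
2. *The $\ell_p$ norm*, $1\le p\le\infty$, becomes the $\ell_{p'}$ norm with $1/p'=\theta+(1-\theta)/p$, by Hölder's inequality. The weights are the gradient of that norm. In particular, a maximum becomes the $\ell_q$ norm.
3. *A budget gate* has maximizer $y=\mathbf 1$ if $\sum_as_a\le1$. Otherwise $y_a=\min\{1,(v_a/(\tau s_a))^q\}$, where $\tau$ makes the budget tight. One sort of the ratios $v_a/s_a$ determines $\tau$.
4. *An arbitrary symmetric norm* is handled by Lemma 3 below.
5. *A unitarily invariant norm* reduces to its symmetric norm. Write $X=U\operatorname{Diag}(\lambda)U^\top$, find a $\delta$-stationary $y$ for $\lambda$, and put $Y=U\operatorname{Diag}(y)U^\top$. By (6), $Y$ is $\delta$-stationary for $X$.

A *norm query* at $v\ge0$ returns a maximizer of $\langle v,y\rangle$ over $Q$. The following lemma is proved in Appendix A.

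**Lemma 3.** *For any symmetric norm on $\mathbb R^k$ and $0<\delta\le1$, a $\delta$-stationary vector can be found with $\operatorname{poly}(\ln(2k)/\delta)$ norm queries and $O(k)$ further operations per query.*

## 4 Solving the smoothed problem

The procedure in Figure 1 receives a positive *profit vector* $p_t$ in each iteration. It may depend on everything computed so far. For problem (1) we take $p_t=c$, and the other objectives in Section 5 use other choices. The procedure competes with the geometric mean

$$\hat p=\Big(\prod_{t=0}^{T-1}p_t\Big)^{1/T}.$$

> **MULTIPLICATIVE PROCEDURE** $(f,b,q,\delta,T)$
>
> Set $x_{0,i}\leftarrow1/(nb_i)$ for $i=1,\dots,n$.
>
> **for** $t\leftarrow0$ **to** $T-1$ **do**
>
> 1. Compute a $(q,\delta)$-gradient $\gamma_t$ of $f$ at $x_t$, and set $V_t\leftarrow\langle\gamma_t,x_t\rangle$.
> 2. Output $\tilde x_t\leftarrow e^{-\delta}x_t/V_t$, and receive $p_t>0$.
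> 3. Set $x_{t+1,i}\leftarrow x_{t,i}\left(\dfrac{V_t\,p_{t,i}}{\langle p_t,x_t\rangle\,\gamma_{t,i}}\right)^{\theta}$ for $i=1,\dots,n$.

*Figure 1: The multiplicative procedure.*

**Theorem 2.** *Let $f$ be a monotone packing function. Let $b>0$ and $\sigma\ge1$ satisfy $f(z)\le\langle b,z\rangle$ for all $z\ge0$, and $b_i\le\sigma f(e_i)$ for all $i$. Then $f(\tilde x_t)\le1$ for every $t$. Moreover, for all $z\ge0$,*

$$\langle\hat p,z\rangle\le\exp\Big(\frac{q\ln(n\sigma)}T+(q+1)\delta\Big)\,f(z)\,\prod_{t=0}^{T-1}\langle p_t,\tilde x_t\rangle^{1/T}. \tag{8}$$

*Proof.* Since $f(e_i)>0$, (3) forces $\gamma_t>0$, so the iterates are defined and positive. Taking $z=x_t$ in (3) gives $V_t\le f(x_t)\le e^\delta V_t$. Hence $f(\tilde x_t)\le1$.

The update is chosen so that

$$\sum_i\gamma_{t,i}\,x_{t,i}\,(x_{t+1,i}/x_{t,i})^q=V_t.$$

By (3), $f(x_{t+1})\le e^\delta V_t\le e^\delta f(x_t)$. Since $f(x_0)\le\langle b,x_0\rangle=1$, we obtain $f(x_T)\le e^{T\delta}$. By monotonicity $x_{T,i}f(e_i)\le f(x_T)$, and therefore

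$$x_{T,i}/x_{0,i}\le n\sigma e^{T\delta}.$$

On the other hand, the update can be written as

$$\Big(\frac{x_{t+1,i}}{x_{t,i}}\Big)^q=\frac{p_{t,i}}{e^\delta\langle p_t,\tilde x_t\rangle\,\gamma_{t,i}}.$$

Multiply over $t$ and take $T$-th roots. Let $E$ be the exponential factor in (8), and let $\bar\gamma=\frac1T\sum_t\gamma_t$. The arithmetic–geometric mean inequality gives

$$\hat p_i\le E\prod_t\gamma_{t,i}^{1/T}\prod_t\langle p_t,\tilde x_t\rangle^{1/T}\le E\,\bar\gamma_i\prod_t\langle p_t,\tilde x_t\rangle^{1/T}.$$

Finally, $\langle\bar\gamma,z\rangle\le f(z)$ by (3). $\square$

The vector $\bar\gamma$ is thus an explicit dual solution. For a $q$-concave $f$, we may take $\delta=0$, $p_t=c$, $b_i=f(e_i)$ and $\sigma=1$. This gives the following bound.

**Corollary 1.** *If $g$ is $q$-concave, $n\ge2$, and all $g(e_i)$ are positive and known, then $\lceil q\ln n/\epsilon\rceil$ gradient evaluations suffice to find an $\epsilon$-optimal solution of (1).*

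For a packing circuit $g$, we use $f=g_\theta$ and let $b$ be the coefficient vector of $g_1$, which one backward sweep computes. We set

$$q=\frac{3\ln(2\sigma)}\epsilon,\qquad\delta=\frac\epsilon{6q},\qquad T=\Big\lceil\frac{3q\ln(2n\sigma)}\epsilon\Big\rceil=O\Big(\frac{\log(2\sigma)\log(2n\sigma)}{\epsilon^2}\Big). \tag{9}$$

**Theorem 3.** *Let $g$ be computed by a packing circuit. With the parameters (9), the procedure makes $T$ passes through the circuit, and every output satisfies $g(\tilde x_t)\le1$. Moreover,*

$$\max\{\langle\hat p,z\rangle:g(z)\le1,\ z\ge0\}\ \le\ e^\epsilon\max_t\,\langle p_t,\tilde x_t\rangle. \tag{10}$$

*Proof.* Theorem 1 supplies the gradients. By Lemma 1, $b$ satisfies the hypotheses of Theorem 2, and $g\le f\le\sigma^\theta g$. Each of $\theta\ln\sigma$, $q\ln(n\sigma)/T$ and $(q+1)\delta$ is at most $\epsilon/3$, so (8) implies (10). $\square$

## 5 Complexity results for specific packing programs

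In this section $T$ is given by (9). Table 1 lists the main cases.

| Constraint | Passes | Cost of one pass |
|---|---|---|
| Formula of sum, $\ell_p$ and budget gates | $O(\epsilon^{-2}\log^2S)$ | $O(S\log S)$ |
| Symmetric norm of $Ax$ | $O(\epsilon^{-2}\log^2S)$ | $O(S)$ and one use of Lemma 3 |
| Unitarily invariant norm of $\sum_ix_iA_i$ | $O(\epsilon^{-2}\log^2S)$ | $O(S)$, one use of Lemma 3, and one matrix function by eigendecomposition |
| Dynamic program of size $S$ and degree $\Delta$ | $\epsilon^{-2}\operatorname{polylog}(S\Delta)$ | $\operatorname{polylog}(S\Delta)$ parallel time |

*Table 1: Cost of an $\epsilon$-optimal solution of (1).*

### 5.1 Linear objectives

With $p_t=c$ we have $\hat p=c$, so (10) gives the following.

**Corollary 2.** *For every packing circuit, $T$ passes yield an $\epsilon$-optimal solution of (1). For a formula of sum, $\ell_p$ and budget gates, the total work is $O(\epsilon^{-2}S\log^3S)$, whatever its depth.*

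Now consider a circuit of $S$ binary maxima and additions, applied to positive multiples of the variables. Its *degree* $\Delta$ is the largest number of summands in one of its linear forms. For longest paths, $\Delta$ is at most the number of nodes times the number of terms in an edge length.

Such a circuit may have an exponential branching number. However, it can be replaced by an equivalent circuit with $\operatorname{poly}(S\Delta)$ binary gates and depth $O(\log^2(S\Delta))$. This is the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [29]. Miller, Ramachandran and Kaltofen [23] carry it out in polylogarithmic parallel time over any commutative semiring. The new circuit has $\log\sigma=O(\log^2(S\Delta))$, and a pass processes each of its levels in parallel.

**Corollary 3.** *A packing linear program whose constraints are separated by such a circuit can be solved to relative error $\epsilon$ in parallel time $\epsilon^{-2}\operatorname{polylog}(S\Delta)$, with $\operatorname{poly}(S\Delta)$ processors.*

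### 5.2 Fairness, experimental design and covering constraints

Let $\bar x=\frac1T\sum_t\tilde x_t$, which is feasible by convexity. Let $c_1,\dots,c_m\ge0$ be nonzero vectors with a positive sum, and let $\alpha>0$ be a probability vector. Choose

$$p_t=\sum_j\frac{\alpha_j\,c_j}{\langle c_j,\tilde x_t\rangle},$$

so that $\langle p_t,\tilde x_t\rangle=1$. By Hölder's inequality, a geometric mean of sums is at least the sum of the geometric means. Together with the arithmetic–geometric mean inequality, this gives $\hat p\ge\sum_j\alpha_jc_j/\langle c_j,\bar x\rangle$. Hence (10) yields

$$\sum_j\alpha_j\frac{\langle c_j,z\rangle}{\langle c_j,\bar x\rangle}\le e^\epsilon\qquad\text{for all feasible }z. \tag{11}$$

Next let $M(x)=\sum_ix_iC_i$, where the $C_i\succeq0$ are nonzero $d\times d$ matrices with a definite sum. Choose $p_{t,i}=\langle C_i,M(\tilde x_t)^{-1}\rangle/d$, so that again $\langle p_t,\tilde x_t\rangle=1$. The function

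$$M\mapsto\frac1{\langle C_i,M^{-1}\rangle}=\min\big\{\langle M,UU^\top\rangle:\langle C_i^{1/2},U\rangle=1\big\}$$

is concave, so $\hat p_i\ge\langle C_i,M(\bar x)^{-1}\rangle/d$. Hence $\operatorname{Tr}\big(M(z)M(\bar x)^{-1}\big)\le de^\epsilon$ for all feasible $z$. Applying the arithmetic–geometric mean inequality to this bound and to (11) proves the following.

**Corollary 4.** *Subject to any packing circuit, $T$ passes yield an $\epsilon$-optimal solution for the objective $\prod_j\langle c_j,x\rangle^{\alpha_j}$, and likewise for $\det(\sum_ix_iC_i)^{1/d}$.*

Finally, consider the objective $\min_j\langle c_j,x\rangle$. Start with $u_0=\mathbf 1$. In phase $s$, compute a point $\bar x_s$ satisfying (11) with $\alpha=u_s/|u_s|$, and set

$$u_{s+1,j}=u_{s,j}/\langle c_j,\bar x_s\rangle.$$

Using an optimal $z$ in (11) shows that $\rho^*|u_{s+1}|\le e^\epsilon|u_s|$. After $K$ phases, therefore,

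$$\prod_{s<K}\frac{\rho^*}{\langle c_j,\bar x_s\rangle}=(\rho^*)^Ku_{K,j}\le me^{K\epsilon}\qquad\text{for every }j.$$

So the average of the $\bar x_s$ is feasible and has value at least $e^{-\epsilon}m^{-1/K}\rho^*$.

**Corollary 5.** *Subject to any packing circuit, $T\lceil\ln(2m)/\epsilon\rceil$ passes yield a $2\epsilon$-optimal solution for the objective $\min_j\langle c_j,x\rangle$.*

This covers mixed programs with linear covering constraints. One example is the fractional assignment of jobs to machines that minimizes a symmetric norm of the machine loads; see [5] for the integral problem.

### 5.3 Semidefinite packing programs

For problem (2), we generate the profit vectors by a matrix multiplicative update of the kind used by Zhao [32]. We need a special case of an inequality of Yamazaki [30], which is proved in Appendix B.

**Lemma 4.** *Let $R$ be an invertible $n\times n$ matrix, and put $H(p)=R\operatorname{Diag}(p)^{-1}R^\top$ for $p>0$. Then*

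$$\ln\lambda_{\max}\big(H(\hat p)\big)\le\lambda_{\max}\Big(\frac1T\sum_t\ln H(p_t)\Big).$$

**Theorem 4.** *For every packing circuit $g$, a $3\epsilon$-optimal solution of (2) can be computed in $T$ iterations. Each consists of one pass through the circuit and $O(1)$ eigendecompositions and products of $n\times n$ matrices.*

*Proof.* First suppose that $C\succ0$. Write $C=R^\top R$, where $R$ is invertible with columns $r_i$. In iteration $t$, put

$$L_t=\sum_{s<t}\ln H(p_s),\qquad Z_t=\frac{e^{L_t}}{\operatorname{Tr}e^{L_t}},\qquad a_i=\|Z_t^{1/2}r_i\|_2,\qquad\nu_t=\sum_ia_i\sqrt{\tilde x_{t,i}}.$$

Choose $p_{t,i}=\nu_ta_i/\sqrt{\tilde x_{t,i}}$. Then

$$\langle p_t,\tilde x_t\rangle=\nu_t^2,\qquad\langle Z_t,H(p_t)\rangle=\sum_i\frac{a_i^2}{p_{t,i}}=1.$$

Let $X_t$ be the Gram matrix of the vectors $u_i=\sqrt{\tilde x_{t,i}}\,Z_t^{1/2}r_i/a_i$. Its diagonal is $\tilde x_t$, so it is feasible. Since $Z_t^{1/2}$ has unit Frobenius norm,

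$$\langle C,X_t\rangle=\Big\|\sum_ir_iu_i^\top\Big\|_F^2\ge\Big(\sum_iu_i^\top Z_t^{1/2}r_i\Big)^2=\nu_t^2.$$

By the Golden–Thompson inequality,

$$\operatorname{Tr}e^{L_{t+1}}\le\langle Z_t,H(p_t)\rangle\operatorname{Tr}e^{L_t}=\operatorname{Tr}e^{L_t}.$$

Hence $\lambda_{\max}(L_T)\le\ln n\le\epsilon T$. Lemma 4 gives $H(\hat p)\preceq e^\epsilon I$, which is equivalent to $C\preceq e^\epsilon\operatorname{Diag}(\hat p)$. For every feasible $X$, (10) now yields

$$\langle C,X\rangle\le e^\epsilon\langle\hat p,\operatorname{diag}X\rangle\le e^{2\epsilon}\max_t\nu_t^2\le e^{2\epsilon}\max_t\langle C,X_t\rangle.$$

If $C$ is singular, let $C_0$ be its diagonal part, and apply the argument to $C+\epsilon C_0$. The diagonal part of a feasible matrix is feasible, so $\langle C_0,X_t\rangle\le\rho^*$. The best $X_t$ therefore has $\langle C,X_t\rangle\ge(e^{-2\epsilon}-\epsilon)\rho^*\ge(1-3\epsilon)\rho^*$. $\square$

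## 6 A lower bound

For smooth convex problems, acceleration replaces the iteration count of gradient descent by its square root. We show that Corollary 1 admits no such improvement. A *local query* at $x>0$ may return any information determined by the values of $g$ in arbitrarily small neighborhoods of $x$.

**Theorem 5.** *Let $n$ be sufficiently large, $\epsilon\le1/32$, and $\epsilon^{-1}\ln n\le q\le n^{1/20}$. Consider a randomized algorithm that knows the values $g(e_i)$ and makes at most $\exp(n^{1/5})$ local queries per round. Suppose that, for $c=\mathbf 1$ and every $q$-concave $g$ with all $g(e_i)>0$, it returns an $\epsilon$-optimal solution of (1) with probability at least $1/2$. Then it uses $\Omega(q/(\epsilon\ln n))$ rounds.*

Taking $q=n^{1/20}$ shows that, without access to a circuit, monotone packing programs need $n^{\Omega(1)}$ rounds even at constant accuracy.

The proof uses randomly hidden layers, as in [18, 24, 10]. One block of layers costs about $q/\ln n$ rounds. We link about $1/\epsilon$ blocks so that each stays hidden until the preceding one has been solved.

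### 6.1 The instance

Set

$$k=\Big\lfloor\frac1{16\epsilon}\Big\rfloor,\qquad r=\Big\lfloor\frac q{8\ln n}\Big\rfloor,\qquad\kappa=\frac1{4r},\qquad\eta=\frac1{8k^2},$$

$$\Lambda=300k^2r,\qquad\beta=\frac1{20r\Lambda},\qquad\omega=\frac{n\beta}2.$$

Then $2\le k\le r\le n^{1/20}$, $e^{2\kappa}\le2$ and $n^\theta\le e^{\kappa/2}$. Also

$$\beta^2\omega/\Lambda=\Omega(n/r^{15})=\Omega(n^{1/4}), \tag{12}$$

so $\omega\ge\Lambda$ for large $n$.

We form disjoint *layers* $L_{s,j}$, for $1\le s\le k$ and $1\le j\le r$. Each coordinate independently joins any given layer with probability $\beta$, and joins none with probability $1-kr\beta\ge1/2$. The *blocks* are $B_s=\bigcup_jL_{s,j}$. Define

$$\chi(x)=2|x|-x(B_1)+\sum_{s=2}^k\max\big\{0,\ x(L_{s-1,r})-x(B_s)-\eta|x|\big\},$$

$$h(x)=|x|+\max\Big\{\ \omega\|x\|_\infty,\ \ \max_{s\le k,\ j<r}\Lambda e^{-j/r}x(L_{s,j}),\ \ \chi(x)\ \Big\}.$$

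We have $|x|\le\chi(x)\le3|x|$, and this remains true if any summands of $\chi$ are deleted. Every linear piece of $h$ has its coefficients in $[1,n]$. Let $Q$ be the convex hull of these coefficient vectors. The instance is

$$g(x)=h_\theta(x)=\max_{y\in Q}\langle x,y^{1-\theta}\rangle.$$

By Lemma 2, $g$ is $q$-concave. It satisfies $e^{-\kappa/2}h\le g\le h$. The values $g(e_i)=(1+\omega)^{1-\theta}$ do not depend on the layers.

With probability $1-o(1)$, every $L_{s,r}$ has at least $\omega$ elements. Spreading mass $1/k$ uniformly over each $L_{s,r}$ then gives a point with $|x|=1$ and $h(x)=3-1/k$. Hence

$$\rho^*\ge(3-1/k)^{-1}. \tag{13}$$

Write $t=(s-1)r+j$ with $0\le j<r$. Let $\mathcal F_t$ be the information consisting of the blocks $B_1,\dots,B_s$, all layers of the first $s-1$ blocks, and the layers $L_{s,1},\dots,L_{s,j}$.

Define $h^t$ from $h$ by making two deletions. Among the layer terms, keep only those of the first $s-1$ blocks and of $L_{s,1},\dots,L_{s,j}$. In $\chi$, keep only the summands with index at most $s$. Then $h^t$ is determined by $\mathcal F_t$, and its coefficient set $Q^t$ is contained in $Q$.

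### 6.2 Each round reveals one step

By homogeneity we may assume that every query satisfies $|x|=1$. Put

$$\mathcal B(x)=\{z:e^{-\kappa}x\le z\le e^\kappa x\}.$$

**Lemma 5.** *If $x>0$ and $h=h^t$ on $\mathcal B(x)$, then $h_\theta=h^t_\theta$ in a neighborhood of $x$.*

*Proof.* Let $e^{-\kappa/2}x\le x'\le e^{\kappa/2}x$. Let $y$ maximize $\langle x',y^{1-\theta}\rangle$ over $Q^t$, and put $z=x'\circ y^{-\theta}$. Then $z\in\mathcal B(x)$. First-order optimality over $Q^t$ says that $\langle z,y\rangle=h^t(z)$, which equals $h(z)$. So $y$ also satisfies the first-order condition over $Q$. By concavity it is a maximizer there. $\square$

**Lemma 6.** *Let $t<(k-1)r$, and let $x\ge0$ with $|x|=1$ be determined by $\mathcal F_t$. With probability $1-\exp(-\Omega(n^{1/4}))$, both of the following hold.*

(i) *$h=h^{t+1}$ on $\mathcal B(x)$.*

(ii) *$h(x)\ge3-3/(8k)$.*

*Proof.* Write $t=(s-1)r+j$, so that $s<k$. Let $z\in\mathcal B(x)$, and note that $e^{-\kappa}\le|z|\le e^\kappa$.

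Suppose first that $\omega\|x\|_\infty\ge2\Lambda$. Then $\omega\|z\|_\infty\ge\Lambda|z|$, so the first term attains the maximum in both $h$ and $h^{t+1}$. Both claims follow.

Otherwise $\sum_ix_i^2\le2\Lambda/\omega$. Given $\mathcal F_t$, the coordinates remain independently assigned. By Hoeffding's inequality, each $x(L_{s',j'})$ is within $\beta$ of its conditional mean, except with probability $2\exp(-\beta^2\omega/\Lambda)$. By (12), we may assume this for all layers.

For $s'>s$, the conditional mean is at most $2\beta$. For $s'=s$ and $j'>j$, the means have a common value $\mu$. Thus

$$x(L_{s',j'})\le3\beta\quad(s'>s),\qquad|x(L_{s,j'})-\mu|\le\beta\quad(j'>j). \tag{14}$$

To prove (i), we show that the terms missing from $h^{t+1}$ do not affect the maximum at $z$.

A layer term of a block $s'>s$ is at most $3\beta\Lambda e^\kappa\le|z|$, so it is dominated by the retained part of $\chi$. The summands of $\chi$ with index at least $s+2$ vanish, because $3\beta e^\kappa\le\eta|z|$. If $j=r-1$, nothing else is missing.

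Now let $j\le r-2$. The term of $L_{s,j+1}$ is present in $h^{t+1}$. Two kinds of missing terms remain.

(a) *The layer terms of $L_{s,j'}$ with $j'\ge j+2$.* If $\mu<8r\beta$, each is at most $9r\beta\Lambda e^\kappa\le|z|$. Otherwise,

$$e^{2\kappa}\,\frac{\mu+\beta}{\mu-\beta}\le\exp\Big(\frac1{2r}+\frac3{8r}\Big)\le e^{1/r},$$

so each is at most the term of $L_{s,j+1}$.

(b) *The summand of $\chi$ with index $s+1$.* If $\mu+\beta\le\eta/2$, then $z(L_{s,r})\le\eta|z|$ and the summand vanishes. Otherwise $\mu-\beta\ge\eta/4$, since $\beta\le\eta/8$. As $\Lambda\eta\ge75$, the term of $L_{s,j+1}$ is then at least

$$\Lambda\eta\,e^{-1-\kappa}/4\ge3e^\kappa\ge\chi(z).$$

This proves (i).

For (ii), we may assume that $h(x)\le3$. Then every layer with $j'<r$ has $x(L_{s',j'})\le2e/\Lambda$. By (14), $x(B_k)\le3r\beta$. Replacing each maximum in $\chi$ by its second argument gives

$$\chi(x)\ge2-\sum_{s'=1}^{k-1}\big(x(B_{s'})-x(L_{s',r})\big)-x(B_k)-k\eta\ge2-\frac{2ekr}\Lambda-3r\beta-k\eta.$$

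Each of the three subtracted terms is at most $1/(8k)$, and $h(x)\ge1+\chi(x)$. $\square$

*Proof of Theorem 5.* Fix the random bits of an algorithm that uses fewer than $(k-1)r$ rounds. Consider an auxiliary run in which round $t=1,2,\dots$ is answered using $h^t_\theta$. In this run, the queries of round $t$ are determined by $\mathcal F_{t-1}$. The output is determined by $\mathcal F_t$ for some $t<(k-1)r$.

By a union bound, with probability $1-o(1)$, inequality (13) holds and Lemma 6 applies to every query and to the normalized output. On this event, Lemmas 5 and 6(i) show that the auxiliary run is also the run on $g$.

By Lemma 6(ii), a feasible output has value at most $e^{\kappa/2}(3-3/(8k))^{-1}$. Since $\kappa/2\le1/(8k)$ and $k\ge2$, the ratio of $\rho^*$ to this value is at least

$$\Big(1-\frac1{8k}\Big)\Big(1+\frac5{24k}\Big)\ge1+\frac1{15k}>\frac1{1-\epsilon}.$$

So the algorithm succeeds with probability $o(1)$ over the random instance, for every choice of its random bits. Hence it fails with probability greater than $1/2$ on some fixed instance. Finally, $(k-1)r=\Omega(q/(\epsilon\ln n))$. $\square$

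## A Smoothing a symmetric norm

*Proof of Lemma 3.* Let $v>0$ be the input, scaled so that $\max_av_a=1$, and put $\zeta=\delta/8$. Let $v'_a$ be the smallest integer power of $e^\zeta$ that is at least $\max\{v_a,\zeta/k\}$. Equal values of $v'$ divide the coordinates into $d=O(\ln(k/\zeta)/\zeta)$ classes. By symmetry, averaging a vector of $Q$ within the classes keeps it in $Q$.

For a class $J$, put $m_J=N(\mathbf 1_J)/|J|$. The set $Q$ is closed downward, so $m_J\mathbf 1_J\in Q$. Any vector of $Q$ that is constant on $J$ is at most $m_J$ there. Hence

$$y_0=\frac1d\sum_Jm_J\mathbf 1_J$$

lies in $Q$, and every class-constant vector of $Q$ is at most $dy_0$.

Let $F(y)=\langle v',y^{1-\theta}\rangle$. Starting from $y_0$, we maintain a class-constant $y\in Q$ with $y\ge\zeta y_0$. While

$$N(v'\circ y^{-\theta})>(1+3\zeta)F(y),$$

we make a norm query at $v'\circ y^{-\theta}$ and average the answer within the classes to obtain $y''$. We then set

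$$y'=\zeta y_0+(1-\zeta)y'',\qquad y\leftarrow(1-\tau)y+\tau y',\qquad\text{where }\tau=\frac{\zeta^3}{4d^2}.$$

To measure the progress of this step, use the old $y$ to define $\pi_a=v'_ay_a^{1-\theta}/F(y)$ and $\xi_a=y'_a/y_a$. Then $\pi$ is a probability vector, $\xi_a\le d/\zeta$, and

$$\sum_a\pi_a\xi_a\ge(1-\zeta)(1+3\zeta)\ge1+\zeta.$$

For $s\ge-1/2$ we have $(1+s)^{1-\theta}\ge1+(1-\theta)s-s^2$. Taking $s=\tau(\xi_a-1)$ shows that the step multiplies $F$ by at least

$$1+\frac{\tau\zeta}2-\frac{\tau^2d^2}{\zeta^2}=1+\frac{\zeta^4}{16d^2}.$$

Since $F(y)\le dF(y_0)$ throughout, the loop stops after $O(d^2\zeta^{-4}\ln(2d))$ steps.

At termination, since $\max_av'_a=1$ and $y\le\mathbf 1$,

$$1\le N(v'\circ y^{-\theta})\le(1+3\zeta)F(y).$$

The rounding gives $F(y)\le e^\zeta(\langle v,y^{1-\theta}\rangle+\zeta)$. Therefore

$$\langle v,y^{1-\theta}\rangle\ge\big(e^{-\zeta}-\zeta(1+3\zeta)\big)F(y)\ge e^{-4\zeta}F(y).$$

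Since $v\le v'$, we conclude that $N(v\circ y^{-\theta})\le e^{7\zeta}\langle v,y^{1-\theta}\rangle$, which implies (6). $\square$

## B A matrix inequality for geometric means

We use Hansen's inequality [13]: if $B\succeq0$, $0\preceq K\preceq I$ and $0<s\le1$, then $KB^sK\preceq(KBK)^s$.

*Proof of Lemma 4.* Put $M=H(\hat p)$. The matrix $O=M^{-1/2}R\operatorname{Diag}(\hat p)^{-1/2}$ is orthogonal. Define

$$B_t=M^{-1/2}H(p_t)M^{-1/2}=O\operatorname{Diag}(\hat p\circ p_t^{-1})O^\top.$$

By the definition of $\hat p$, we have $\sum_t\ln B_t=0$.

Let $\lambda=\lambda_{\max}(M)$, with unit eigenvector $u$, and put $K=(M/\lambda)^{1/2}$. Then $K\preceq I$, $Ku=u$ and $H(p_t)=\lambda KB_tK$. Hansen's inequality gives

$$u^\top(KB_tK)^su\ge u^\top B_t^su.$$

Subtract $1$, divide by $s$, and let $s\downarrow0$. This yields

$$u^\top\ln H(p_t)\,u\ge\ln\lambda+u^\top(\ln B_t)\,u.$$

Averaging over $t$ completes the proof. $\square$
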